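\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\mathrm{d}}

\begin{document}

\title{Dimensionally Distributed Learning\\ A Short Proof of Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Zheng,
Kulkarni and Poor for the iterative conditional expectation algorithm
(ICEA) with two agents. The theorem says that a round of ICEA is always
non-expansive, and that it contracts mean-square distance by the factor
$\rho^4$ when the hidden rule is a polynomial and the features are
Gaussian with correlation $\rho$. The sharp factor is obtained here from
one application of the Cauchy--Schwarz inequality, which shows that a
certain best constant satisfies $K\le\sqrt K$. The proof of the estimate
uses no orthogonal expansion, spectral theorem or differentiation. It
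also extends to square-integrable rules and to agents with several
features.
\end{abstract}

\section{Introduction}
In dimensionally distributed regression, each agent sees only some of
the features, and a fusion center adds up the agents' predictions. Zheng,
Kulkarni and Poor \cite{zkp} train such a system by ICEA, a form of
backfitting in which the agents take turns fitting the residual. For two
agents they prove non-expansiveness in general, and contraction in the
Gaussian polynomial case. The difficulty lies in the second result, which
they obtain by computing both sides of the inequality with Hermite
polynomials.

The estimate behind that result is Gebelein's maximal correlation
inequality \cite{geb,lan}; for the role of maximal correlation in
alternating conditional expectations, see \cite{bf}. The usual proofs are
of three types. The first diagonalizes conditional expectation. In its
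shortest form \cite{px,dksc}, one builds orthogonal polynomials, shows
that they are eigenfunctions, reads the eigenvalues off leading
coefficients, and applies Parseval's identity. Equivalently, one applies
the spectral theorem to a symmetric operator that is triangular on
monomials. The second type treats sums of independent variables by an
orthogonal decomposition \cite{dks}, and then passes from rational to real
$\rho^2$. The third proves the Gaussian Poincar\'e inequality and
integrates it along the Ornstein--Uhlenbeck semigroup. In this paper,
nothing is decomposed or differentiated. The inequality is first seen to
hold with some finite constant, and Cauchy--Schwarz then replaces that
constant by its square root.

The closest earlier idea belongs to the theory of reversible Markov
processes, where a function-dependent constant in an exponential decay
bound can be removed \cite{rw}. This is proved by the spectral theorem in
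\cite[Lemma 2.9]{hsv}, and by differentiating twice to get log-convexity
in \cite[Lemma 1.2]{cgr}. A related use of Cauchy--Schwarz for symmetric
operators appears in \cite{lax}. The two-copy identity used below is also
standard, in the study of noise stability \cite{od}. The contribution here
is the short route through these ideas: polynomial dependence on the
correlation supplies the preliminary bound, and choosing the least
constant takes the place of log-convexity. None of the cited results is
assumed in the proofs.

\section{Description of the Problem}
Agent $j\in\{1,2\}$ observes a random vector $X_j$, and the hidden rule
$\phi=\phi(X_1,X_2)$ is square integrable. Write
$$\|U\|^2=\E[U^2],\qquad \E_jU=\E[U\,|\,X_j].$$
An estimator $g_j$ of agent $j$ is identified with the random variable
$g_j(X_j)$, and is always square integrable. The agents seek to solve
\begin{equation}\label{opt}
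\min_{g_1,g_2}\|\phi-g_1-g_2\|^2 .
\end{equation}

ICEA starts from $g_2^{(0)}=0$, and in round $k\ge1$ it computes
$$g_1^{(k)}=\E_1[\phi-g_2^{(k-1)}],\qquad
  g_2^{(k)}=\E_2[\phi-g_1^{(k)}].$$
Hence $g_1^{(k+1)}=Tg_1^{(k)}$, where
$$Tg=\E_1\big[\phi-\E_2[\phi-g]\big].$$
The map $T$ preserves means and satisfies
\begin{equation}\label{diff}
Tg-Th=\E_1\E_2(g-h).
\end{equation}
As in \cite{zkp}, estimators are compared by $d(g,h)=\|g-h\|^2$.

\section{Theoretical Analysis of ICEA}
The two theorems of this section comprise the functional convergence
results of \cite{zkp}.

\subsection{Non-expansive map for arbitrary features}
\emph{Theorem 1} For any joint distribution of $X_1$ and $X_2$, and any
estimators $g,h$ of agent 1,
$$d(Tg,Th)\le d(g,h).$$

\emph{Proof}: Jensen's inequality gives the familiar bound
$\|\E_jU\|\le\|U\|$. Apply it twice in (\ref{diff}). \hfill$\square$

\subsection{Contractive map for Gaussian features}
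Call $(X,Y)$ an \emph{$r$-pair} if $X$ and $Y$ are jointly Gaussian
scalars with mean $0$, variance $1$ and correlation $r$.

\emph{Theorem 2} Let $(X_1,X_2)$ be a $\rho$-pair with $|\rho|<1$, and let
$\phi$ be a polynomial of total degree at most $M$.
\begin{itemize}
\item[(a)] If $g$ and $h$ are polynomials with the same mean, then
$$d(Tg,Th)\le\rho^4\,d(g,h).$$
\item[(b)] The iterates of ICEA converge in mean square to polynomials
$g_1^*,g_2^*$ of degree at most $M$, and
$$d(g_1^{(k)},g_1^*)\le\rho^{4(k-1)}\,d(g_1^{(1)},g_1^*).$$
The limit solves (\ref{opt}). It is the only solution, up to moving a
constant from one agent to the other.
\end{itemize}

The condition on the means is the zero-mean hypothesis of
\cite[Lemma 1]{zkp}, applied to $g-h$. It cannot be dropped, because
$T(g+1)=Tg+1$.

By (\ref{diff}), part (a) follows once each conditional expectation is
shown to shrink the mean square of a centered polynomial by the factor
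$\rho^2$. The appendix proves this and then deduces the theorem.

\section{An Example}
Take $\phi(x_1,x_2)=x_2$. Since $\E_1X_2=\rho X_1$ and
$\E_2X_1=\rho X_2$, induction gives
$$g_1^{(k)}=\rho^{2k-1}X_1,\qquad g_2^{(k)}=(1-\rho^{2k})X_2 .$$
Thus $g_1^*=0$ and $d(g_1^{(k)},g_1^*)=\rho^{4k-2}$. Both inequalities of
Theorem 2 are therefore attained, and the factor $\rho^4$ cannot be
improved.

\section{Limitations and an Extension}
Some restriction on the features is needed for contraction: if $X_1=X_2$,
then $T$ is the identity. The restrictions to polynomials and to one
feature per agent, however, can be lifted.

\emph{Proposition 1} Let $X_1,X_2$ be jointly Gaussian vectors, each with
zero mean and identity covariance, and let $\rho<1$ be the operator norm
of $\E[X_2X_1^\top]$. Then Theorem 2 holds with square-integrable
functions in place of polynomials, and with the degree bounds omitted.

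The underlying vector inequality is also classical; see
\cite[Theorem 1.2.6]{pey}. It is included to show that the same argument
reaches it, without tensorization or density of polynomials. Its proof,
at the end of the appendix, is not needed for Theorems 1 and 2.

\section{Conclusions}
The factor $\rho^4$ has been derived from two elementary facts. Moments
of an $r$-pair are polynomials in $r$, and two conditionally independent
$r$-correlated copies of a Gaussian variable form an $r^2$-pair. The first
fact gives a bound with a finite constant. The second, with
Cauchy--Schwarz, shows that the constant is at most one.

\section{Appendix}
\emph{Lemma 1} Let $(X,Y)$ be an $r$-pair, and let $g$ be a polynomial
with $\E[g(X)]=0$. Then
$$\big\|\E[g(Y)\,|\,X]\big\|^2\le r^2\,\|g(Y)\|^2 .$$

\emph{Proof}: We may assume $\|g(X)\|=1$, and we treat all $r\in[-1,1]$
together. With $X,Z,Z'$ independent standard Gaussians, put
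$$Y=rX+\sqrt{1-r^2}\,Z,\qquad Y'=rX+\sqrt{1-r^2}\,Z',$$
$$c(r)=\E[g(X)g(Y)],\qquad m=\E[g(Y)\,|\,X].$$
The odd moments of $Z$ vanish, so $c$ is a polynomial in $r$. Also
$c(0)=0$, by independence. Hence $c(r)/r$ is a polynomial, and there is a
least constant $K<\infty$ such that
$$|c(r)|\le K|r|\quad\text{for all } r\in[-1,1].$$

The variables $Y,Y'$ form an $r^2$-pair, and given $X$ they are
independent with the same distribution. Therefore
$c(r^2)=\E[g(Y)g(Y')]=\E[m^2]$. By Cauchy--Schwarz,
\begin{equation}\label{key}
c(r)^2=\big(\E[g(X)\,m]\big)^2\le\E[m^2]=c(r^2)\le Kr^2 .
\end{equation}
So $|c(r)|\le\sqrt K\,|r|$ for all $r\in[-1,1]$. Since $K$ is least,
$K\le\sqrt K$, that is, $K\le1$. Now (\ref{key}) gives $\E[m^2]\le r^2$.
\hfill$\square$

\medskip
\emph{Proof of Theorem 2}: Substituting
$X_2=\rho X_1+\sqrt{1-\rho^2}\,Z$ and averaging over $Z$ shows that $\E_1$
maps polynomials to polynomials without raising the total degree. By
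symmetry, so does $\E_2$.

(a) Both $u=g-h$ and $\E_2u$ are polynomials with zero mean. By
(\ref{diff}) and two applications of Lemma 1,
$$d(Tg,Th)=\|\E_1\E_2u\|^2\le\rho^2\|\E_2u\|^2\le\rho^4\|u\|^2 .$$

(b) Let $\mathcal A$ be the set of polynomials in $X_1$ with degree at
most $M$ and mean $\E[\phi]$. This finite-dimensional affine space is
complete in the metric $\sqrt d$. It contains $g_1^{(1)}=\E_1\phi$, and $T$
maps it into itself. By (a) and the contraction mapping theorem,
$g_1^{(k)}$ converges at the stated rate to the unique fixed point
$g_1^*\in\mathcal A$. Hence $g_2^{(k)}$ converges to
$g_2^*=\E_2[\phi-g_1^*]$.

The residual $\zeta=\phi-g_1^*-g_2^*$ satisfies $\E_2\zeta=0$ and
$\E_1\zeta=Tg_1^*-g_1^*=0$. So, for any estimators $e_1,e_2$ of the two
agents,
$$\|\phi-(g_1^*+e_1)-(g_2^*+e_2)\|^2=\|\zeta\|^2+\|e_1+e_2\|^2 .$$
Thus the limit solves (\ref{opt}), and any other solution has
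$e_1(X_1)=-e_2(X_2)$ almost surely. The joint density is everywhere
positive, so by Fubini's theorem $e_1$ and $e_2$ are opposite constants
almost everywhere. \hfill$\square$

\medskip
\emph{Proof of Proposition 1}: We first extend Lemma 1. Appending
independent standard Gaussian coordinates to the shorter vector changes
neither $\rho$ nor the conditional expectations in question, so suppose
both vectors lie in $\mathbb R^p$. Let $X,Z,Z'$ be independent standard
Gaussian vectors in $\mathbb R^p$, and let $g(X)$ have mean $0$ and norm
$1$. For a $p\times p$ matrix $R$ with operator norm $|R|\le1$, put
$$Y=RX+(I-RR^\top)^{1/2}Z,$$
and define $Y'$, $c(R)$ and $m$ as before. The pair $(Y,Y')$ has
cross-covariance $RR^\top$, whose norm is $|R|^2$. With
$K=\sup_{0<|R|\le1}|c(R)|/|R|$, the chain (\ref{key}) becomes
$$c(R)^2\le\E[m^2]=c(RR^\top)\le K|R|^2 .$$
This gives $\E[m^2]\le|R|^2$ as before, provided that $K$ is finite.

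Since $|c|\le1$, only $|R|\le1/2$ needs attention. There the covariance
matrix of $(X,Y)$ lies between $\frac12I$ and $\frac32I$. The partial
derivatives of the joint density $f_R(x,y)$ in the entries of $R$ are
therefore bounded by a constant times $w(x)w(y)$, where
$$w(x)=(1+|x|^2)\,e^{-|x|^2/3}.$$
Hence $|f_R-f_0|\le C|R|\,w(x)w(y)$, with $C$ depending only on $p$.
Since $c(0)=0$,
$$|c(R)|\le C|R|\left(\int|g|\,w\,\ud x\right)^2 .$$
By Cauchy--Schwarz, the squared integral is at most
$$\int g^2e^{-|x|^2/2}\,\ud x\int(1+|x|^2)^2e^{-|x|^2/6}\,\ud x<\infty .$$
So $K$ is finite, and the lemma extends.

The proof of Theorem 2 now applies, with $\mathcal A$ the closed affine
space of square-integrable functions of $X_1$ with mean $\E[\phi]$. The
joint density is again positive, because $\rho<1$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{zkp} H. Zheng, S. R. Kulkarni and H. V. Poor, ``Dimensionally
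distributed learning: Models and algorithm,'' arXiv:0807.3050, 2008.

\bibitem{geb} H. Gebelein, ``Das statistische Problem der Korrelation als
Variations- und Eigenwertproblem und sein Zusammenhang mit der
Ausgleichsrechnung,'' \emph{Z. Angew. Math. Mech.}, vol. 21,
pp. 364--379, 1941.

\bibitem{lan} H. O. Lancaster, ``Some properties of the bivariate normal
distribution considered in the form of a contingency table,''
\emph{Biometrika}, vol. 44, pp. 289--292, 1957.

\bibitem{bf} L. Breiman and J. H. Friedman, ``Estimating optimal
transformations for multiple regression and correlation,'' \emph{J. Amer.
Statist. Assoc.}, vol. 80, pp. 580--598, 1985.

\bibitem{px} N. Papadatos and T. Xifara, ``A simple method for obtaining
the maximal correlation coefficient and related characterizations,''
\emph{J. Multivariate Anal.}, vol. 118, 2013; arXiv:1204.1632.

\bibitem{dksc} P. Diaconis, K. Khare and L. Saloff-Coste, ``Gibbs
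sampling, exponential families and orthogonal polynomials,''
\emph{Statist. Sci.}, vol. 23, pp. 151--178, 2008.

\bibitem{dks} A. Dembo, A. Kagan and L. A. Shepp, ``Remarks on the maximum
correlation coefficient,'' \emph{Bernoulli}, vol. 7, pp. 343--350, 2001.

\bibitem{rw} M. R\"ockner and F.-Y. Wang, ``Weak Poincar\'e inequalities
and $L^2$-convergence rates of Markov semigroups,'' \emph{J. Funct.
Anal.}, vol. 185, pp. 564--603, 2001.

\bibitem{hsv} M. Hairer, A. M. Stuart and S. J. Vollmer, ``Spectral gaps
for a Metropolis--Hastings algorithm in infinite dimensions,'' \emph{Ann.
Appl. Probab.}, vol. 24, pp. 2455--2490, 2014.

\bibitem{cgr} P. Cattiaux, A. Guillin and C. Roberto, ``Poincar\'e
inequality and the $L^p$ convergence of semi-groups,'' \emph{Electron.
Commun. Probab.}, vol. 15, 2010; arXiv:1003.0784.

\bibitem{lax} P. D. Lax, ``Symmetrizable linear transformations,''
\emph{Comm. Pure Appl. Math.}, vol. 7, pp. 633--647, 1954.

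\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{pey} R. Peyre, ``Tensorizing maximal correlations,''
arXiv:1004.1602, 2010.
\end{thebibliography}

\end{document}
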